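\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Oo}{\Omega}
\newcommand{\oo}{\omega}
\newcommand{\ffi}{\varphi}
\newcommand{\eps}{\epsilon}
\newcommand{\pr}{\mathit{pr}}
\newcommand{\dis}{\mathit{dis}}
\newcommand{\true}{\mathit{true}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\AX}{\mathrm{AX}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\UP}{\mathrm{UP}}
\newcommand{\imp}{\Rightarrow}
\newcommand{\eqv}{\Leftrightarrow}
\newcommand{\lto}{\rightsquigarrow}

\title{The Logic of Ambiguity with a Common Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

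\begin{document}
\maketitle

\begin{abstract}
Players who share a prior but interpret their language differently can
agree to disagree. Halpern and Kets showed by example that ambiguity still
explains less than heterogeneous priors do, and asked for a complete
axiomatization of ambiguity with a common prior under their innermost-scope
semantics. We give one, for two or more players with countable information
partitions. If the prior is positive on every information cell, it suffices
to add one schema to the standard logic of probability and common belief.
The schema rules out profitable bets \emph{on the players' beliefs}. More
generally, for each rational $\eps\in[0,1]$ we axiomatize the structures
whose degree of ambiguity is at most $\eps$, under three treatments of cells
of probability zero. (Under the most permissive, which is Halpern and Kets's
own, the prior turns out to add no valid formulas.) For priors that are
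positive on every cell, we also show that satisfiability is
EXPTIME-complete, determine exactly which finite structures are equivalent
to a structure with such a prior, and compute the least ambiguity required.
\end{abstract}

\section{Introduction}

When two people persist in disagreeing, the usual explanation in economics
is that they started with different priors. Another explanation is that they
use words differently. Two analysts may have the same model of the economy,
and yet give different odds on ``a strong recovery'', because they do not
count the same outcomes as strong.

Halpern and Kets (2012), HK from now on, made the second explanation precise
by giving each player her own interpretation of the primitive propositions.
In their \emph{innermost-scope} semantics, the players realize that
interpretations may differ. Aumann's (1976) agreement theorem then fails,
even with a common prior. The main result of HK compares the two
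explanations. Every structure with ambiguity and a common prior is
equivalent to one with heterogeneous priors and no ambiguity, while a
three-player example shows that the converse is false. So a common prior
retains some force in the presence of ambiguity. HK do not say how much, and
they leave the axiomatization of the resulting logic as an open problem.

To see what the answer should be, return to the analysts. Both may expect to
profit from a bet on a strong recovery, since there are outcomes where each
will think that she has won. This cannot happen with a bet on the odds that
one of them assigns to a strong recovery: under innermost scope, statements
about beliefs mean the same to everyone. Thus, a common prior should still
rule out profitable bets on beliefs. We show that this is all that it does.

We prove this in a quantitative form. The \emph{degree of ambiguity} of a
structure is, roughly, the prior probability that the interpretations
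differ. For $n\ge2$ players with countable partitions, and each rational
$\eps\in[0,1]$, we give a sound and complete axiomatization of the
structures with a common prior and degree of ambiguity at most $\eps$
(Theorem~\ref{thm:main}). The case $\eps=1$ is the problem posed by HK. The
answer depends on how information cells of prior probability zero are
treated, so we consider three conventions. A \emph{strong} prior has no such
cells. A \emph{universal} prior may have them, provided that iterated
beliefs can always lead to a cell of positive probability. In each of these
cases one new schema suffices, and distinct values of $\eps$ give distinct
logics. The third convention is the one in HK's definition. It proves too
permissive for a language with belief but no knowledge: it makes no new
formula valid, even if there is no ambiguity.

For strong priors we go further. We show that satisfiability is
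EXPTIME-complete (Theorem~\ref{thm:complexity}), and we replace HK's
counterexample by a characterization (Theorem~\ref{thm:rep}). A finite
structure is equivalent to one with a strong common prior if and only if the
players' beliefs \emph{about each other's hierarchies of beliefs} come from
a strong common prior. In that case, an explicit formula gives the least
degree of ambiguity needed. The same holds for countable structures if
equivalence is required state by state.

The framework has been developed in several directions. Halpern and Kets
(2014a) study the logic without a common prior, where ambiguity does not
affect validity; see Halpern and Kets (2014b, 2015) for the economic
consequences, and Crescenzi (2022) for an application to coordination. To
our knowledge, neither an axiomatization nor a characterization for
ambiguity with a common prior has been given. The closest result is that of
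Halpern (2002), who axiomatizes the common prior without ambiguity, in a
language with common \emph{knowledge}, by a schema that forbids disagreement
in expectation. We follow him in using a betting schema together with a
separation argument in a finite canonical model. His schema itself does not
suffice here: with common \emph{belief}, it is incomplete for strong and
universal priors even without ambiguity (Example~\ref{ex:chain}). The
duality between common priors and bets in a fixed finite structure is due to
Morris (1994), Samet (1998), and Feinberg (2000); see also Bonanno and
Nehring (1999). Our schema is modeled on Morris's \emph{acceptable} bets,
and we use Farkas' lemma as he does. We take the terms ``strong'' and
``universal'', and the latter notion, from Hellman and Pint\'er (2024).

Section~\ref{sec:model} reviews the logic and defines the degree of
ambiguity. Section~\ref{sec:ax} contains the axiomatizations and the
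complexity bound. Section~\ref{sec:rep} determines when ambiguity can
replace heterogeneous priors, and Section~\ref{sec:disc} discusses what
remains.

\section{Syntax and Semantics}\label{sec:model}

\subsection{Syntax}

Fix a set $N=\{1,\ldots,n\}$ of players, with $n\ge2$, and a countable
nonempty set $\Phi$ of primitive propositions. We use HK's language.
Formulas are built from $\Phi$ using $\neg$, $\wedge$, the common-belief
operators $CB_G$ for nonempty $G\subseteq N$, and \emph{$i$-probability
formulas}
\[
a_1\pr_i(\ffi_1)+\cdots+a_k\pr_i(\ffi_k)\ge b
\qquad(a_1,\ldots,a_k,b\in\mathbb{Q}).
\]
The other connectives and comparisons are abbreviations. We write $B_i\ffi$
for $\pr_i(\ffi)\ge1$, $EB_G\ffi$ for $\bigwedge_{i\in G}B_i\ffi$, and
$EB_G^k$ for the $k$-fold iterate of $EB_G$. Primitive propositions,
probability formulas, and formulas $CB_G\ffi$ are \emph{prime}. A
\emph{belief formula} is a Boolean combination of prime formulas of the last
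two kinds.

\subsection{Epistemic probability structures}

A \emph{structure} $M$ consists of a nonempty state space $\Oo$ and, for
each player $i$, a partition $\Pi_i$ of $\Oo$, a probability space
$(c,\F_c,\mu_c)$ for each \emph{cell} $c\in\Pi_i$, and an interpretation
$\pi_i$ that maps states to truth assignments on $\Phi$. Cells of different
players are regarded as distinct, even if they are equal as sets, and
$\Pi_i(\oo)$ is the cell of $i$ containing $\oo$. For $c\in\Pi_i$, we
require $\F_c$ to contain $c\cap d$ for every cell $d$, and the set of
$\oo\in c$ where $\pi_i(\oo)$ makes $p$ true for every $p\in\Phi$. These are
HK's assumptions A1--A4. \emph{We assume throughout that each $\Pi_i$ is
countable}, which ensures that the events below are measurable. The
structure has a \emph{common interpretation} if $\pi_1=\cdots=\pi_n$.

Truth is relative to a state and a player, and $\vDash$ always denotes
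innermost scope. Let $[[\ffi]]_i=\{\oo:(M,\oo,i)\vDash\ffi\}$. The Boolean
clauses are standard, and
\begin{itemize}
\item $(M,\oo,i)\vDash p$ iff $\pi_i(\oo)$ makes $p$ true;
\item $(M,\oo,i)\vDash\sum_k a_k\pr_j(\ffi_k)\ge b$ iff
$\sum_k a_k\mu_c([[\ffi_k]]_j\cap c)\ge b$, where $c=\Pi_j(\oo)$;
\item $(M,\oo,i)\vDash CB_G\ffi$ iff $(M,\oo,i)\vDash EB_G^k\ffi$ for all
$k\ge1$.
\end{itemize}
The truth of a belief formula does not depend on $i$. A formula is
\emph{valid} in $M$ if it is true at all pairs $(\oo,i)$, and
\emph{satisfiable} in $M$ if it is true at some pair.

It is useful to view common belief in terms of a graph on cells. A cell
$c\in\Pi_i$ \emph{believes} $\ffi$ if $\mu_c([[\ffi]]_i\cap c)=1$. Write
$c\to d$ if $\mu_c(c\cap d)>0$. A \emph{$G$-path} is a $\to$-path, possibly
of length 0, through cells of players in $G$. Since partitions are
countable, induction on $k$ shows that $EB_G^{k+1}\ffi$ holds at $\oo$ iff
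$\ffi$ is believed at the end of each $G$-path of length $k$ that starts at
a cell containing $\oo$. Hence
\begin{equation}\label{eq:cb}
\text{$CB_G\ffi$ holds at $\oo$ iff all cells on $G$-paths from cells
containing $\oo$ believe $\ffi$.}
\end{equation}
A nonempty set $T$ of cells is \emph{closed} if $c\in T$ and $c\to d$ imply
$d\in T$. It \emph{believes} $\ffi$ if all its cells do. A state is
\emph{inside} $T$ if its $n$ cells all belong to $T$, and $\Oo_T$ is the set
of such states. If $T$ is closed and $c\in T$, then $\mu_c(\Oo_T\cap c)=1$.
Let $T(\oo)$ be the least closed set that $\oo$ is inside. Then $CB_N\ffi$
holds at $\oo$ iff $T(\oo)$ believes $\ffi$.

\subsection{Common priors and the degree of ambiguity}

\begin{definition}
A \emph{common prior} for $M$ is a probability space $(\Oo,\F,\nu)$ such
that, for each cell $c$, we have $c\in\F$, the restriction of $\F$ to $c$ is
$\F_c$, and $\mu_c=\nu(\cdot\mid c)$ if $\nu(c)>0$. Cells with $\nu(c)>0$
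are \emph{live}. The prior is
\begin{itemize}
\item \emph{strong} if every cell is live;
\item \emph{universal} if every closed set contains a live cell;
\item \emph{weak} if $\nu(R_N(\oo))>0$ for all $\oo$, where $R_N(\oo)$ is
the set of states joined to $\oo$ by a chain of intersecting cells.
\end{itemize}
\end{definition}

Strong priors are universal, and universal priors are weak. The common-prior
assumption of HK (their Definition~2.3) asks for a weak prior. A strong
prior is what is needed if all beliefs are to be obtained by conditioning.

If $c$ is live and $c\to d$, then $\nu(c\cap d)>0$, so $d$ is live and
$d\to c$. The live cells therefore split into \emph{components}, each closed
and strongly connected. For a component $T$ and a player $i$, the set
$\Oo_T$ is, up to a $\nu$-null set, the union of $i$'s cells in $T$. So the
sets $\Oo_T$ partition $\Oo$ up to a null set.

\begin{definition}
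Let $A=\{\oo:\pi_i(\oo)\ne\pi_j(\oo)\text{ for some }i,j\}$. The
\emph{degree of ambiguity} of $M$ under $\nu$ is $\sup_T\nu(A\mid\Oo_T)$,
where $T$ ranges over the components. Let $\M^s_\eps$, $\M^u_\eps$, and
$\M^w_\eps$ be the classes of structures that have a strong, universal, or
weak common prior, respectively, under which the degree of ambiguity is at
most $\eps$.
\end{definition}

This extends HK's notion of an $\eps$-ambiguous formula to the whole
language. We condition on components because $\nu(A)$ itself can be made as
small as we like by adding an unrelated, unambiguous component. Taking
$\eps=1$ places no restriction on ambiguity.

\section{Axiomatizing the common-prior assumption}\label{sec:ax}

\subsection{The axioms}

Let $\AX$ be the following system. It consists of standard axioms for
probability and common belief (Fagin, Halpern, and Megiddo 1990; Halpern and
Moses 1992; Fagin and Halpern 1994).
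\begin{description}
\item[Prop.] All instances of propositional tautologies.
\item[Ineq.] All Boolean combinations of rational linear inequalities that
are valid over $\mathbb{R}$, with the variables replaced by terms
$\pr_i(\ffi)$ for a single player $i$.
\item[Prob.] $\pr_i(\ffi)\ge0$; \ $\pr_i(\true)=1$; \
$\pr_i(\ffi\wedge\psi)+\pr_i(\ffi\wedge\neg\psi)=\pr_i(\ffi)$.
\item[Int.] $\ffi\imp B_i\ffi$, if $\ffi$ is an $i$-probability formula or
the negation of one.
\item[Fix.] $CB_G\ffi\eqv EB_G(\ffi\wedge CB_G\ffi)$.
\item[MP.] From $\ffi$ and $\ffi\imp\psi$ infer $\psi$.
\item[RE.] From $\ffi\eqv\psi$ infer $\pr_i(\ffi)=\pr_i(\psi)$.
\item[Ind.] From $\ffi\imp EB_G(\psi\wedge\ffi)$ infer $\ffi\imp CB_G\psi$.
\end{description}
We use the familiar consequences of these axioms freely: $\pr_i$ is provably
monotone and finitely additive, $B_i$ is a normal modal operator, and $CB_G$
is monotone and satisfies necessitation.

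A \emph{payoff} is a formal sum $f=\sum_k a_k\ffi_k$ of finitely many
formulas with rational coefficients. Player $i$'s expectation of $f$ is the
term $E_if=\sum_k a_k\pr_i(\ffi_k)$. A \emph{valuation} $v$ assigns 0 or 1
to each prime formula. It extends to all formulas by the Boolean rules, and
we put $f(v)=\sum_k a_kv(\ffi_k)$. A \emph{profile} is a tuple
$w=(w_1,\ldots,w_n)$ of valuations that differ at most on primitive
propositions. Let $\dis(w)=0$ if $w_1=\cdots=w_n$, and $\dis(w)=1$
otherwise.

\begin{definition}
A tuple $(f_1,\ldots,f_n)$ of payoffs is an \emph{$\eps$-bet} if there is
some $\lambda\ge0$ such that, for all profiles $w$,
\begin{equation}\label{eq:bet}
f_1(w_1)+\cdots+f_n(w_n)\le\lambda(\dis(w)-\eps).
\end{equation}
\end{definition}

Intuitively, each player is paid according to her own interpretation. To
cover conflicting claims, the players jointly buy insurance, which costs
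$\lambda\eps$ and pays $\lambda$ if their interpretations differ. Only the
prime formulas occurring in the payoffs matter, so for rational $\eps$ it is
decidable whether a tuple is an $\eps$-bet. Our two schemata are as follows.
\begin{description}
\item[$\CP_\eps$.]
$CB_N\big(\bigwedge_jE_jf_j\ge0\big)\imp\bigwedge_jE_jf_j\le0$, if
$(f_1,\ldots,f_n)$ is an $\eps$-bet.
\item[$\UP_\eps$.] $\neg CB_N\neg CB_N\theta$, if $\theta$ is an instance of
$\CP_\eps$.
\end{description}
The first says that if it is commonly believed that nobody expects to lose,
then nobody expects to gain. The second says that iterated beliefs lead to
some place where this is commonly believed.

\begin{theorem}\label{thm:main}
Let $\eps\in[0,1]$ be rational. For $n\ge2$ players with countable
partitions, under innermost scope,
\begin{itemize}
\item[(a)] $\AX+\CP_\eps$ is sound and complete for $\M^s_\eps$;
\item[(b)] $\AX+\UP_\eps$ is sound and complete for $\M^u_\eps$;
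\item[(c)] $\AX$ is sound and complete for $\M^w_\eps$.
\end{itemize}
In each case, a formula $\ffi$ that is satisfiable in the class is
satisfiable in a member of the class with $2^{O(|\ffi|)}$ states, which can
be taken to have a common interpretation if $\eps=0$.
\end{theorem}

We prove the theorem in the next two subsections. When ambiguity is
unrestricted, the insurance is not needed, and the schema takes a simple
form.

\begin{corollary}\label{cor:simple}
For $\eps=1$, Theorem~\ref{thm:main} remains true if the schemata are
restricted to zero-sum bets on beliefs, that is, to payoffs
$f_j=\sum_k a_{jk}\sigma_k$, where the $\sigma_k$ are belief formulas and
$\sum_j a_{jk}=0$ for each $k$.
\end{corollary}

\begin{proof}
These are 1-bets, with $\lambda=0$. Conversely, let $f'$ be a 1-bet, so that
$\sum_jf'_j(w_j)\le0$ for all profiles $w$. Take a finite nonempty set of
non-primitive prime formulas that includes those occurring in $f'$, and let
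the $\sigma_k$ be the complete conjunctions of literals over this set. Put
$a_{jk}=\max\{f'_j(v):v(\sigma_k)=1\}$. For each $k$, the $n$ maximizers can
be chosen to form a profile, so $\sum_ja_{jk}\le0$. Increase $a_{1k}$ to
make the sum 0. The resulting payoffs satisfy $f_j(v)\ge f'_j(v)$ for all
$v$, so $\AX$ proves $E_jf_j\ge E_jf'_j$. By monotonicity, the instance of
either schema for $f$ yields the instance for $f'$.
\end{proof}

The theorem also covers HK's \emph{outermost-scope} semantics. There, truth
according to $i$ is truth in the structure obtained by giving everyone the
interpretation $\pi_i$, a change that preserves the prior. So the three
systems for $\eps=0$ axiomatize outermost scope in $\M^s_1$, $\M^u_1$, and
$\M^w_1$, respectively.

\subsection{Soundness}

\begin{lemma}\label{lem:closed}
The theorems of $\AX$ are valid in all structures. Moreover, the formulas
believed by a closed set $T$ are closed under MP, RE, and Ind.
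\end{lemma}

\begin{proof}
Fix is valid by (\ref{eq:cb}), and the other axioms and MP are immediate. If
$T$ believes $\ffi\eqv\psi$, then $\pr_i(\ffi)=\pr_i(\psi)$ holds at all
states inside $T$, so $T$ believes it. Now suppose that $T$ believes
$\ffi\imp EB_G(\psi\wedge\ffi)$. If $c\in T$ believes $\psi\wedge\ffi$, then
$c$ believes $EB_G(\psi\wedge\ffi)$, so every successor of $c$ that belongs
to a player in $G$ believes $\psi\wedge\ffi$. By induction along $G$-paths
and (\ref{eq:cb}), $EB_G(\psi\wedge\ffi)\imp CB_G\psi$ holds at all states
inside $T$. So $T$ believes $\ffi\imp CB_G\psi$. Taking $T$ to be the set of
all cells, the same arguments show that the rules preserve validity.
\end{proof}

\begin{lemma}\label{lem:sound}
$\CP_\eps$ is valid in $\M^s_\eps$, and $\UP_\eps$ is valid in $\M^u_\eps$.
\end{lemma}

\begin{proof}
Let $\nu$ be a common prior with degree of ambiguity at most $\eps$, and let
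$\theta$ be the instance of $\CP_\eps$ for the bet $f$. We first show that
$\theta$ holds at every state $\oo$ whose cells are all live. Suppose that
the antecedent holds at $\oo$. Fix $i$, and let $T$ be the component of
$\Pi_i(\oo)$. For $c\in T\cap\Pi_j$, let $e_c$ be the value of $E_jf_j$ on
$c$. Since $T\subseteq T(\oo)$, we have $e_c\ge0$. Each state $\oo'$
determines a profile $w(\oo')$, whose $j$th entry records truth at
$(\oo',j)$, and $\dis(w(\oo'))=1$ iff $\oo'\in A$. By (\ref{eq:bet}),
\[
\sum_{c\in T}\nu(c)e_c
=\int_{\Oo_T}\sum_jf_j(w_j(\oo'))\,d\nu(\oo')
\le\lambda\big(\nu(A\cap\Oo_T)-\eps\nu(\Oo_T)\big)\le0.
\]
Thus every $e_c$ is 0, and in particular $E_if_i\le0$ holds at $\oo$.

This proves the first claim. If $\nu$ is universal and $\oo$ is any state,
then $T(\oo)$ contains a component $T$. We have just seen that $T$ believes
$\theta$, so $CB_N\theta$ holds at all states inside $T$. Hence $T(\oo)$
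does not believe $\neg CB_N\theta$.
\end{proof}

\subsection{Completeness}

Fix a formula $\ffi_0$. Let $\Sigma$ consist of its prime subformulas,
together with $B_j(\psi\wedge CB_G\psi)$ for each subformula $CB_G\psi$ and
each $j\in G$. We denote this last formula by $\beta_j$ when $CB_G\psi$ is
understood. In this subsection, valuations and profiles are restricted to
$\Sigma$, so there are $2^{O(|\ffi_0|)}$ of them. The states of our model
will be profiles. We first say what is needed for formulas to get the right
truth values, and then construct the prior.

\paragraph{Types and supports}
A \emph{$j$-type} is a truth assignment to the $j$-probability formulas in
$\Sigma$; types of different players are regarded as distinct. A valuation
$v$ has a $j$-type $v|j$ for each $j$. All entries of a profile have the
same types, which we call the types of the profile. Let $\hat v$ and
$\hat u$ be the conjunctions of literals describing a valuation $v$ and a
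type $u$. We identify a rational function $g$ on valuations with the payoff
$\sum_vg(v)\hat v$.

Associate with each formula $\sum_ka_k\pr_j(\ffi_k)\ge b$ in $\Sigma$ the
function $g(v)=\sum_ka_kv(\ffi_k)-b$. The set $\Gamma_u$ of
\emph{constraints} of a $j$-type $u$ contains $g$ if $u$ makes the formula
true, and $-g$ if $u$ makes it false. Constraints of the second kind are
\emph{strict}.

A \emph{family} $S$ assigns to each $j$-type $u$, for each $j$, a set $S_u$
of valuations with $j$-type $u$. These are the valuations to which $u$ is
meant to give positive probability. The type $u$ is \emph{active} if
$S_u\ne\emptyset$. A nonnegative vector $x$, indexed by valuations,
\emph{realizes} an active type $u$ if its support is exactly $S_u$ and
$g\cdot x\ge0$ for all $g\in\Gamma_u$, with strict inequality for the strict
constraints. Write $u\lto t$ if $t$ is a type of some $v\in S_u$.

A valuation is \emph{coherent} if it satisfies
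$CB_G\psi\eqv\bigwedge_{j\in G}\beta_j$ for each $CB_G\psi\in\Sigma$. It is
\emph{admissible} for $S$ if it is coherent and all its types are active. A
\emph{refuting path} for $CB_G\psi$ is a $\lto$-path, possibly of length 0,
through types of players in $G$, ending in a type $t$ such that some
$v\in S_t$ falsifies $\psi$. The family $S$ is \emph{adequate} if
\begin{description}
\item[F1.] every active type is realized by some vector, and every valuation
in every $S_u$ is admissible;
\item[F2.] for each $CB_G\psi\in\Sigma$ and $j\in G$, a refuting path starts
at every active $j$-type that makes $\beta_j$ false.
\end{description}
Note that F1 implies the converse of F2:
\begin{equation}\label{eq:persist}
\text{no refuting path starts at a $j$-type that makes $\beta_j$ true.}
\end{equation}
Indeed, if $u$ is such a type, then the constraint for $\beta_j$ forces each
$v\in S_u$ to satisfy $\psi\wedge CB_G\psi$. By coherence, $v|k$ makes
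$\beta_k$ true for all $k\in G$, and we can continue along the path.

\begin{lemma}\label{lem:truth}
Let $S$ be adequate. Let $M$ be a structure whose states are profiles of
admissible valuations, whose cells are the sets $c_u$ of states having type
$u$ (for $u$ active), and in which $\pi_j(w)$ agrees with $w_j$ on
$\Phi\cap\Sigma$ and makes the other propositions false. Suppose that, for
each active $j$-type $u$, the distribution of $w_j$ under $\mu_{c_u}$
realizes $u$. Then $(M,w,j)\vDash\chi$ iff $w_j(\chi)=1$, for all Boolean
combinations $\chi$ of formulas in $\Sigma$.
\end{lemma}

\begin{proof}
We use induction on the length of $\chi$. Primitive propositions and Boolean
connectives are immediate. For a probability formula, apply the induction
hypothesis to its arguments and use the definition of realization. Now let
$\chi=CB_G\psi$. Since supports are exact, $c_u\to c_t$ iff $u\lto t$. By
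the induction hypothesis, $c_t$ believes $\psi$ iff all $v\in S_t$ satisfy
$\psi$. So, by (\ref{eq:cb}), $\chi$ holds at $w$ iff no refuting path
starts at any of the types $w_j|k$ with $k\in G$. By F2 and
(\ref{eq:persist}), this is so iff $w_j$ satisfies $\beta_k$ for all
$k\in G$, that is, iff $w_j(\chi)=1$.
\end{proof}

\paragraph{The canonical family}
Let $L$ be $\AX$ together with any additional axioms. For a $j$-type $u$,
put
\[
S^L_u=\{v:\ \hat u\wedge\pr_j(\hat v)>0\text{ is $L$-consistent}\}.
\]
For a set $R$ of types, let
$\rho_R=\bigwedge_{j\in N}\bigvee\{\hat u:u\in R\text{ is a $j$-type}\}$.

\begin{lemma}\label{lem:canon}
\begin{itemize}
\item[(a)] For a $j$-type $u$, $L$ proves that $\hat u$ implies the
following: the terms $\pr_j(\hat v)$ are nonnegative, sum to 1, and vanish
for $v\notin S^L_u$; and $E_jg\ge0$ for all $g\in\Gamma_u$, with strict
inequality for the strict constraints.
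\item[(b)] $S^L$ is an adequate family, and its active types are the
$L$-consistent types.
\item[(c)] If $R$ is a nonempty set of active types closed under $\lto$,
then $\rho_R$ is $L$-consistent, $L\vdash\hat u\imp B_j\rho_R$ for each
$j$-type $u\in R$, and $L\vdash\rho_R\imp CB_N\rho_R$.
\end{itemize}
\end{lemma}

\begin{proof}
For every Boolean combination $\chi$ of formulas in $\Sigma$, $\AX$ proves
$\pr_j(\chi)=\sum_{v(\chi)=1}\pr_j(\hat v)$. Together with the definition of
$S^L_u$, this gives (a), and also
\begin{equation}\label{eq:bel}
L\vdash\hat u\imp B_j\chi\quad\text{whenever all $v\in S^L_u$ satisfy
$\chi$.}
\end{equation}

For (b), let $v\in S^L_u$. Then $\hat v$ is consistent, since otherwise
$\pr_j(\hat v)=0$ is provable. Also $v|j=u$, since Int gives
$\hat u\imp B_j\hat u$. So $S^L$ is a family. By (a), $u$ is active iff it
is consistent. Consistent valuations are coherent, by Fix, and hence
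admissible. For each $v\in S^L_u$, the linear system in (a) has a real
solution that is positive at $v$; otherwise, Ineq would refute
$\hat u\wedge\pr_j(\hat v)>0$. The sum of these solutions realizes $u$. This
proves F1.

For F2, let $U$ be the set of active types of players in $G$ at which no
refuting path for $CB_G\psi$ starts, and let
$\chi=\bigwedge_{j\in G}\bigvee\{\hat u:u\in U\text{ is a $j$-type}\}$. If
$u\in U$ is a $j$-type, then all $v\in S^L_u$ satisfy $\psi\wedge\chi$, so
$L\vdash\hat u\imp B_j(\psi\wedge\chi)$ by (\ref{eq:bel}). Thus
$L\vdash\chi\imp EB_G(\psi\wedge\chi)$, and Ind gives
$L\vdash\chi\imp CB_G\psi$. It follows that $L\vdash\hat u\imp\beta_j$.
Being consistent, $u$ makes $\beta_j$ true.

For (c), if $u\in R$, then all $v\in S^L_u$ satisfy $\rho_R$. These
valuations are consistent, so $\rho_R$ is too. The other claims follow from
(\ref{eq:bel}) and Ind.
\end{proof}

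\paragraph{Constructing the prior}
So far, each type has been realized separately. We now want to realize them
all by conditioning a single measure. Given a nonnegative vector $\nu$
indexed by profiles and a $j$-type $u$, put
$\nu^u(v)=\sum_{w:\,w_j=v}\nu(w)$ if $v|j=u$, and $\nu^u(v)=0$ otherwise.

For a family $S$ and a type $t$, let $R(S,t)$ be the set of types reachable
from $t$ by $\lto$, including $t$. Let $W(S,t)$ be the set of profiles $w$
such that, for each $j$, we have $w_j\in S_u$ for a $j$-type $u\in R(S,t)$.
Let $\C(S,t)$ be the cone of nonnegative vectors $\nu$ supported in $W(S,t)$
that satisfy
\begin{equation}\label{eq:cone}
g\cdot\nu^u\ge0\quad(u\in R(S,t),\ g\in\Gamma_u),
\qquad\sum_w\nu(w)(\eps-\dis(w))\ge0.
\end{equation}
The \emph{tests} of $t$ are its strict constraints and the indicator
functions of the individual valuations in $S_t$. A \emph{witness} for a test
$\ell$ of $t$ is a vector $\nu\in\C(S,t)$ with $\ell\cdot\nu^t>0$. The
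family $S$ is \emph{balanced} if every test of every active type has a
witness.

Let $L^+=\AX+\CP_\eps$ and $S^+=S^{L^+}$. The next lemma is the heart of the
proof.

\begin{lemma}\label{lem:key}
$S^+$ is balanced.
\end{lemma}

\begin{proof}
Suppose that a test $\ell$ of an active $i$-type $t$ has no witness, and let
$R=R(S^+,t)$. Then $\ell\cdot\nu^t\le0$ throughout the rational polyhedral
cone $\C(S^+,t)$. By Farkas' lemma, the inequalities in (\ref{eq:cone}) have
rational multipliers $y_{u,g}\ge0$ and $\lambda\ge0$ with the following
property. If, for each $j$-type $u\in R$ and $v\in S^+_u$, we put
\[
f_j(v)=\sum_{g\in\Gamma_u}y_{u,g}\,g(v)+
\begin{cases}\ell(v)&\text{if }u=t,\\0&\text{otherwise,}\end{cases}
\]
then $\sum_jf_j(w_j)+\lambda(\eps-\dis(w))\le0$ for all $w\in W(S^+,t)$. Put
$f_j(v)=-\kappa$ for all remaining $v$. If the integer $\kappa$ is large
enough, the inequality holds for all profiles over $\Sigma$. Restricting a
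profile to $\Sigma$ cannot increase $\dis$, so $(f_1,\ldots,f_n)$ is an
$\eps$-bet.

By Lemma~\ref{lem:canon}(a), $L^+$ proves $\hat u\imp E_jf_j\ge0$ for each
$j$-type $u\in R$, and also $\hat t\imp E_if_i\ge E_i\ell$. By
Lemma~\ref{lem:canon}(c), it therefore proves
$\rho_R\imp CB_N(\bigwedge_jE_jf_j\ge0)$. Now $\CP_\eps$ gives
$\rho_R\imp E_if_i\le0$. So, writing $\xi$ for $\hat t\wedge E_i\ell>0$, we
have $L^+\vdash\neg(\rho_R\wedge\xi)$, and hence
$L^+\vdash\pr_i(\rho_R\wedge\xi)=0$.

On the other hand, $\xi$ provably implies $B_i\xi$, by Int, and $B_i\rho_R$,
by Lemma~\ref{lem:canon}(c). Thus $L^+\vdash\neg\xi$. But $\xi$ is
consistent: by the definition of $S^+_t$ if $\ell$ is an indicator, and by
Lemma~\ref{lem:canon}(a) if $\ell$ is a strict constraint. This is a
contradiction.
\end{proof}

\begin{lemma}\label{lem:prior}
Let $S$ be a balanced family with an active type. Then $\lto$ is symmetric,
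and there is a probability $\nu$ on profiles such that $\nu^u$ realizes $u$
if $u$ is active, $\nu^u=0$ otherwise, and
$\nu(\dis=1\mid\text{all types lie in }R)\le\eps$ for each connected
component $R$ of the active types under $\lto$.
\end{lemma}

\begin{proof}
Choose a witness for each test of each active type, and let $\nu$ be their
normalized sum. For every witness $\nu'$ and type $u$, the vector $(\nu')^u$
is supported in $S_u$ and satisfies all constraints of $u$ weakly. (It is 0
if $u$ is outside the relevant set $R(S,t)$.) The witnesses for the tests of
$u$ supply the strict inequalities and the full support. So $\nu^u$ is as
claimed.

Suppose that $t\lto u$, where $t$ is an $i$-type, $v\in S_t$, and $u=v|j$.
Some profile $w$ with $\nu(w)>0$ has $w_i=v$. Then $w_j\in S_u$ and
$w_j|i=t$, so $u\lto t$. The sets $R(S,t)$ for active $t$ are therefore the
connected components. Each witness is carried by a single component and
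satisfies the last inequality in (\ref{eq:cone}). Summing over the witnesses
carried by $R$ gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Soundness follows from Lemmas~\ref{lem:closed} and~\ref{lem:sound}. For
completeness, let $L$ be the system in question, and let $\ffi_0$ be
$L$-consistent. Some $L$-consistent valuation $v_0$ satisfies $\ffi_0$. In
each case we build a structure as in Lemma~\ref{lem:truth} that contains the
state $(v_0,\ldots,v_0)$, where $\ffi_0$ is then true.

\emph{Part (a).} Use the family $S^+$. Let $\nu$ be given by
Lemmas~\ref{lem:key} and~\ref{lem:prior}. The states are the profiles in the
support of $\nu$, together with all constant profiles $(v,\ldots,v)$ with
$v$ admissible. Put $\mu_{c_u}=\nu(\cdot\mid c_u)$. By
Lemma~\ref{lem:prior}, the hypotheses of Lemma~\ref{lem:truth} hold, and
$\nu$ is a strong prior with degree of ambiguity at most $\eps$.

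\emph{Part (c).} Use the family $S^{\AX}$. The states are the constant
profiles of admissible valuations, and $\mu_{c_u}$ is a normalized vector
that realizes $u$. To get a weak prior, add two new states $s'$ and $s''$
for each state $s$. For player 1, add $s'$ to $\Pi_1(s)$ with probability 0,
and make $\{s''\}$ a cell. For each other player, make $\{s',s''\}$ a cell,
with probability 1 on $s''$. Let all propositions be false at the new
states. Truth at the old states is unchanged. The uniform measure on the
states $s''$ is a common prior, since only the new cells are live. It is
weak, since $s$, $s'$, and $s''$ are all joined to $s''$. There is no
ambiguity.

\emph{Part (b).} Here $L=\AX+\UP_\eps$. Call a type \emph{good} if it is
$L^+$-consistent. Good types exist, since $L^+$ is sound for a nonempty
class. Let $S_u=S^+_u$ if $u$ is good, and $S_u=S^L_u$ otherwise. This
family inherits F1 from $S^+$ and $S^L$. For F2, a good type can use its
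refuting path in $S^+$, which stays among the good types. From any other
type, follow its refuting path in $S^L$. If this path meets a good type, say
a $k$-type, then that type makes $\beta_k$ false, by (\ref{eq:persist}) for
$S^L$. So, from the first good type on, we can switch to a refuting path in
$S^+$. Thus $S$ is adequate.

Let $\nu$ be as in part (a). The states are the profiles in its support and
the constant profiles of valuations admissible for $S$. Define $\mu_{c_u}$
as in part (a) if $u$ is good, and as in part (c) otherwise. Then
Lemma~\ref{lem:truth} applies, $\nu$ is a common prior whose live cells are
those of the good types, and the degree of ambiguity is at most $\eps$.

It remains to show that $\nu$ is universal. If not, some nonempty
$\lto$-closed set $R$ of active types contains no good type. Since $S$ and
$S^L$ agree on $R$, Lemma~\ref{lem:canon}(c) shows that $CB_N\rho_R$ is
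$L$-consistent. Since no type in $R$ is good, $L^+\vdash\neg\rho_R$. Let
$\theta_1,\ldots,\theta_m$ be the instances of $\CP_\eps$ used in a proof of
$\neg\rho_R$, and let $\eta_k=\neg CB_N\neg CB_N\theta_k$. By necessitation,
$L\vdash CB_N\eta_k$. So $CB_N\rho_R\wedge\bigwedge_kCB_N\eta_k$ is
$\AX$-consistent. By part (c), some structure has a closed set $T_0$ that
believes $\rho_R$ and all the $\eta_k$.

We find closed sets $T_0\supseteq T_1\supseteq\cdots\supseteq T_m$ such that
$T_k$ believes $\theta_k$. Since $T_{k-1}$ believes $\eta_k$, this formula
holds at a state inside $T_{k-1}$. Hence some cell of $T_{k-1}$ gives
positive probability to $CB_N\theta_k$, so $CB_N\theta_k$ holds at a state
$\oo$ inside $T_{k-1}$. Take $T_k=T(\oo)$. Now $T_m$ believes all the
$\theta_k$, and so believes $\neg\rho_R$, by Lemma~\ref{lem:closed}. It also
believes $\rho_R$, which is impossible.

All three structures have $2^{O(|\ffi_0|)}$ states. If $\eps=0$, then all
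the profiles used are constant, so there is a common interpretation.
\end{proof}

\subsection{Comparing the logics}

Our first example shows that, for strong and universal priors, every change
in $\eps$ changes the logic. It is an analogue of HK's approximate agreement
theorem (their Proposition~3.2).

\begin{example}\label{ex:eps}
Let $0\le\eps<\eps'\le1$ be rational, and let $\ffi$ be
$CB_N(\pr_1(p)=0\wedge\pr_2(p)=\eps')$. This formula is satisfiable in
$\M^s_{\eps'}$: take two states, trivial partitions, and a prior giving the
first state probability $\eps'$, and let $p$ be true only at that state and
only for player 2. Now put $f_1=-p$, $f_2=p-\eps\cdot\true$, and $f_j=0$ for
$j>2$. This is an $\eps$-bet, with $\lambda=1$. If $\ffi$ holds at $\oo$,
then the corresponding instance of $\CP_\eps$ fails at all states inside
$T(\oo)$, so the instance of $\UP_\eps$ fails at $\oo$. Hence $\ffi$ is not
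satisfiable in $\M^u_\eps$, or in its subclass $\M^s_\eps$.
\end{example}

For weak priors, by contrast, all the logics coincide. In particular,
$CB_N(B_1p\wedge B_2\neg p)$ is $\AX$-consistent, so it is satisfiable in a
finite structure with a weak prior and a common interpretation. The reason
is that $R_N(\oo)$ may owe its positive probability to states that no belief
ever reaches. Thus, the strict inclusions between logics stated by HK (in
their Proposition~4.2 and their concluding section) require a stronger
assumption than their Definition~2.3. Examples~\ref{ex:eps}
and~\ref{ex:chain} show that the inclusions are strict for strong and for
universal priors.

With common belief in place of common knowledge, Halpern's (2002) schema
reads
\begin{description}
\item[H.] $\neg CB_N\big(\bigwedge_jE_jf_j>0\big)$, if $\sum_jf_j(v)=0$ for
all valuations $v$.
\end{description}
One might hope to solve HK's problem by restricting H to belief formulas.
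This does not work, because even the unrestricted schema misses some valid
formulas. The next example adapts the alternating bet on an infinite chain
used by Hellman and Pint\'er (2025, Example~9), who build on Feinberg
(2000).

\begin{example}\label{ex:chain}
Let $\Oo=\mathbb{Z}$, with a common interpretation. Player 1 has the cells
$\{2k,2k+1\}$, every other player has the cells $\{2k-1,2k\}$, and beliefs
are uniform on each cell. All cells are reachable from each other. Suppose
that an instance of H fails, and let $F(s)$ be the value of $f_1$ at state
$s$. Then $F(2k)+F(2k+1)>0>F(2k+1)+F(2k+2)$ for all $k$. So $F(2k)$ is
strictly decreasing in $k$, although $F$ takes only finitely many values.
Hence all theorems of $\AX+\mathrm{H}$ are valid in this structure.

Let $p$ be true on the cells $\{2k,2k+1\}$ with $k$ even, $q$ on the cells
$\{2k-1,2k\}$ with $k$ even, and $r$ at the nonnegative states. Then
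$\sigma=B_1r\wedge(B_1p\eqv B_2q)$ defines the even nonnegative states, and
$\sigma'=B_1r\wedge\neg\sigma$ defines the odd ones. Put
$f_2=\sigma-\sigma'$, $f_1=-f_2$, and $f_j=0$ for $j>2$. This is a zero-sum
bet on beliefs. All expectations are 0, except that $E_2f_2=1/2$ on
$\{-1,0\}$. So the instance of $\CP_1$ fails at state 0, and the instance of
$\UP_1$ fails everywhere. The latter is valid in $\M^u_1$, and thus in all
the classes $\M^s_\eps$ and $\M^u_\eps$, but is not provable in
$\AX+\mathrm{H}$.
\end{example}

\subsection{Complexity}

The completeness proof yields a decision procedure, by elimination in the
style of Pratt (1979).

\begin{theorem}\label{thm:complexity}
For fixed $n\ge2$ and rational $\eps\in[0,1]$, and with infinitely many
primitive propositions available, satisfiability in $\M^s_\eps$ is
EXPTIME-complete.
\end{theorem}

\begin{proof}
Given $\ffi_0$, start with the family in which $S_u$ consists of all
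coherent valuations of type $u$. Repeat the following steps until nothing
changes. Remove $v$ from $S_t$ if its indicator has no witness. Empty $S_t$
if a strict constraint of $t$ has no witness, or if $t$ violates F2. At the
end, accept iff some admissible valuation satisfies $\ffi_0$. There are
exponentially many steps, each requiring graph searches and linear programs
of exponential size.

Enlarging a family enlarges its cones and preserves its refuting paths.
Since $S^+$ is balanced and adequate, it follows that $S^+_u\subseteq S_u$
for all $u$ throughout the computation. If $\ffi_0$ is satisfiable, then it
is $L^+$-consistent, so the algorithm accepts. Conversely, suppose that it
accepts. The final family is balanced and satisfies F2. It satisfies F1 by
Lemma~\ref{lem:prior}, since symmetry implies that the successors of active
types are active. The construction in part (a) above now gives a model of
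$\ffi_0$ in $\M^s_\eps$.

For hardness, we use the fact that two-agent S5 with common knowledge has
the finite model property and an EXPTIME-hard satisfiability problem
(Halpern and Moses 1992).\footnote{We take the operators to be $K_1$, $K_2$,
and $C$. An operator for ``everyone knows'' can be eliminated in polynomial
time, by using $C$ to name its arguments with fresh propositions.} Translate
$\ffi$ to $\ffi^*$ by replacing $K_i$ with $B_i$, $C$ with $CB_{\{1,2\}}$,
and each proposition $p$ with the belief formula
$\neg(B_1p^1\eqv B_2p^2)$, where $p^1$ and $p^2$ are fresh. We claim that
$\ffi$ is satisfiable iff $\neg B_1\neg\ffi^*$ is satisfiable in
$\M^s_\eps$.

Given a finite S5 model of $\ffi$, take as states the triples $(s,x_1,x_2)$,
where $s$ is a world and $x_1,x_2$ are truth assignments to the propositions
of $\ffi$ whose exclusive-or is the assignment at $s$. Player $i\in\{1,2\}$
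observes her S5 cell and $x_i$, and the others observe nothing. Everyone
interprets $p^i$ as $x_i(p)$, and the prior is uniform. This structure is in
$\M^s_0$. The projection to $s$ maps each cell of $i\in\{1,2\}$ onto her S5
cell, so by induction $\psi^*$ holds at $(s,x_1,x_2)$ iff $\psi$ holds at
$s$. All states have positive probability, so $\neg B_1\neg\ffi^*$ is
satisfiable.

Conversely, given a structure with a strong prior $\nu$, take as worlds the
pairs $(c_1,c_2)\in\Pi_1\times\Pi_2$ with $\nu(c_1\cap c_2)>0$, where agent
$i$ observes $c_i$. Translated formulas have a constant truth value on
$c_1\cap c_2$; let $p$ have the value of $p^*$. By induction, using
(\ref{eq:cb}), $\psi$ holds at $(c_1,c_2)$ iff $\psi^*$ holds on
$c_1\cap c_2$. If $\neg B_1\neg\ffi^*$ holds somewhere, then $\ffi^*$ has
positive prior probability, so $\ffi$ holds at some world.
\end{proof}

\section{When can ambiguity replace heterogeneous priors?}\label{sec:rep}

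We now turn from classes of structures to individual structures. Following
HK, two structures over $\Phi$ are \emph{equivalent} if the same formulas
are valid in both. The \emph{theory} of a pair $(\oo,i)$ is the set of
formulas true there, and two structures are \emph{pointwise equivalent} if
the same theories occur in both. Pointwise equivalence implies equivalence.
It is what HK's translation from ambiguity to heterogeneous priors achieves,
and we ask when such a translation is possible in the other direction.

Let $M$ have countably many states. Player $i$'s \emph{hierarchy} at $\oo$,
denoted $\tau_i(\oo)$, is the set of $i$-probability formulas true at $\oo$;
it is constant on her cells. Let $\tau=(\tau_1,\ldots,\tau_n)$. Common
belief amounts to an infinite conjunction of probability formulas, so we can
identify the theory of $(\oo,i)$ with the pair $(\tau(\oo),\pi_i(\oo))$. Let
$D$ be the countable set of theories $(h,\delta)$ occurring in $M$, and let
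$H$ be the set of tuples $h$ occurring in $M$.

For $(h,\delta)\in D$, choose a cell $c$ of player $i$ with hierarchy $h_i$,
and put
\[
q_i(h,\delta)=\mu_c(\{\oo\in c:\tau(\oo)=h,\ \pi_i(\oo)=\delta\}),
\qquad q_i(h)=\sum_\delta q_i(h,\delta).
\]
If $\psi_1,\psi_2,\ldots$ enumerates the theory $(h,\delta)$, then
$q_i(h,\delta)$ is the limit of the values of
$\pr_i(\psi_1\wedge\cdots\wedge\psi_k)$, and these are determined by $h_i$.
So we get the same number from every cell with hierarchy $h_i$, in $M$ or in
any other structure.

\begin{definition}
A \emph{prior on hierarchies} for $M$ is a probability $m$ on $H$, with
marginals $m_i$, such that $m_i(h_i)>0$ and $m(h)=m_i(h_i)q_i(h)$ for all
$i\in N$ and $h\in H$.
\end{definition}

This is a strong common prior for the players' beliefs about hierarchies
alone. It requires no agreement about primitive propositions. The support of
$m$ is $\{h:q_i(h)>0\}$, for any $i$. Link two tuples in the support if they
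share a coordinate, and call the connected components \emph{blocks}. Each
hierarchy occurs in exactly one block. If $h$ and $h'$ are in the support
and $h_i=h'_i$, then $m(h)/m(h')=q_i(h)/q_i(h')$. So the blocks $Z$ and the
measures $m(\cdot\mid Z)$ do not depend on the choice of $m$, and neither
does
\[
\alpha(M)=\sup_Z\sum_{h\in Z}m(h\mid Z)\,a(h),
\qquad\text{where}\quad
a(h)=1-\sum_\delta\min_{i\in N}\frac{q_i(h,\delta)}{q_i(h)}.
\]
For two players, $a(h)$ is the total variation distance between the beliefs
that they would hold about the primitive propositions if both hierarchies
were revealed.

\begin{theorem}\label{thm:rep}
Let $M$ have countably many states, and let $\eps\in[0,1]$. The following
are equivalent:
\begin{itemize}
\item[(a)] $M$ is pointwise equivalent to a structure in $\M^s_\eps$;
\item[(b)] $M$ has a prior on hierarchies, and $\alpha(M)\le\eps$.
\end{itemize}
If $M$ is finite, they are also equivalent to
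\begin{itemize}
\item[(c)] $M$ is equivalent to a structure in $\M^s_\eps$;
\end{itemize}
and if, in addition, $\eps$ is rational, to
\begin{itemize}
\item[(d)] every instance of $\CP_\eps$ is valid in $M$.
\end{itemize}
\end{theorem}

\begin{proof}
To see that (a) implies (b), let $M'$ be pointwise equivalent to $M$, with a
strong prior $\nu$ under which the degree of ambiguity is at most $\eps$.
Let $m$ be the distribution of $\tau$ under $\nu$. For $h\in H$, the event
$\tau_i=h_i$ is a nonempty union of live cells. So $m_i(h_i)>0$ and
\[
\nu(\tau=h,\ \pi_i=\delta)=m_i(h_i)\,q_i(h,\delta).
\]
Summing over $\delta$ shows that $m$ is a prior on hierarchies. Conditional
on $\tau=h$, where $m(h)>0$, the assignment $\pi_i$ has distribution
$q_i(h,\cdot)/q_i(h)$. The probability that all the $\pi_i$ equal $\delta$
is thus at most $\min_iq_i(h,\delta)/q_i(h)$, and so
\begin{equation}\label{eq:coupling}
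\nu(A\mid\tau=h)\ge a(h).
\end{equation}
If $c\to d$ in $M'$, then some tuple in the support of $m$ occurs in
$c\cap d$, so the hierarchies of $c$ and $d$ occur in the same block. Hence,
for each block $Z$, the event $\tau\in Z$ is, up to a null set, a union of
sets $\Oo_T$ with $T$ a component. Therefore $\nu(A\mid\tau\in Z)\le\eps$,
and (\ref{eq:coupling}) gives $\alpha(M)\le\eps$.

To see that (b) implies (a), we attain the bound (\ref{eq:coupling}) by the
standard maximal coupling (see Thorisson 2000). For $h$ in the support of
$m$, let $r_i=q_i(h,\cdot)/q_i(h)$ and $r=\min_ir_i$. Let $\gamma_h$ give
mass $r(\delta)$ to each constant tuple $(\delta,\ldots,\delta)$ and, if
$a(h)>0$, additional mass
\[
a(h)^{1-n}\prod_i\big(r_i(\delta_i)-r(\delta_i)\big)
\]
to each tuple $(\delta_1,\ldots,\delta_n)$. The product vanishes on constant
tuples. So $\gamma_h$ has marginals $r_i$ and gives probability $a(h)$ to
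the nonconstant tuples.

The states of $M'$ are all tuples $(h,\delta_1,\ldots,\delta_n)$ such that
$(h,\delta_i)\in D$ for each $i$. Player $i$ observes $h_i$, and her
interpretation is $\delta_i$. The prior of a state is
$m(h)\gamma_h(\delta_1,\ldots,\delta_n)$, or 0 if $m(h)=0$. All cells are
live, and beliefs are obtained by conditioning. The components correspond to
the blocks, so the degree of ambiguity is $\alpha(M)$.

We claim that a formula is true at $(h,\delta_1,\ldots,\delta_n)$ according
to $i$ iff it belongs to the theory $(h,\delta_i)$. We use induction on the
nesting depth of common-belief operators and, within that, on length.
Primitive propositions and Boolean connectives are immediate. For
$j$-probability formulas, observe that in the cell where $j$ observes $h_j$,
the pair $(h',\delta'_j)$ has probability $q_j(h',\delta'_j)$ whenever
$h'_j=h_j$. This is also the distribution of $j$'s theory in a cell of $M$
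with hierarchy $h_j$. So, by the induction hypothesis, the arguments of the
formula have the same probabilities in the two cells. Finally, in both
structures $CB_G\psi$ holds iff all the formulas $EB^k_G\psi$ do, and these
have smaller depth. This proves the claim. Thus, the theories occurring in
$M'$ are exactly those in $D$.

Now let $M$ be finite. Clearly (a) implies (c). Conversely, let $M'$ be
equivalent to $M$. A theory outside the finite set $D$ contains a formula
that belongs to no member of $D$. The negation of this formula is valid in
$M$, so the theory does not occur in $M'$. Each member of $D$ contains a
formula that belongs to no other member. This formula is satisfiable in
$M'$, so that member does occur in $M'$. Hence (c) implies (a).

Finally, let $\eps$ be rational. By Lemma~\ref{lem:sound}, (c) implies (d).
We show that (d) implies (b), allowing for irrational probabilities in $M$.
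Choose a finite set $\Delta$ consisting of a nonempty set of probability
formulas that separates the tuples in $H$, and of primitive propositions
that separate the assignments occurring in $D$. We identify each theory in
$D$ with its valuation on $\Delta$. Each $h\in H$ is defined in $M$ by a
belief formula $\sigma_h$.

Suppose that $q_i(h)>0=q_j(h)$. Put $f_i=\sigma_h$ and $f_j=-\sigma_h$, and
let the other payoffs be 0. This is an $\eps$-bet with $\lambda=0$. Nobody
ever expects to lose, and $i$ expects to gain wherever $\tau=h$, contrary to
(d). So the functions $q_i$ have a common support in $H$, and blocks can be
defined as before.

Fix a block $Z$, and let $X$ be the set of tuples
$x=(h,\delta_1,\ldots,\delta_n)$ with $h\in Z$ and $(h,\delta_j)\in D$ for
all $j$. Let $\dis(x)$ indicate that the $\delta_j$ are not all equal. For
$j\in N$ and $(h',\delta')\in D$ with $h'\in Z$, define
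\[
e_{j,h',\delta'}(h,\delta)=
\mathbf{1}[(h,\delta)=(h',\delta')]-\mathbf{1}[h_j=h'_j]\,q_j(h',\delta').
\]
We claim that some probability $\nu_Z$ on $X$ gives expectation 0 to all the
functions $x\mapsto e_{j,h',\delta'}(h,\delta_j)$, and nonnegative
expectation to $\eps-\dis$. If not, the compact convex set of attainable
vectors of expectations can be strictly separated from the closed cone
$\{0\}\times[0,\infty)$. This yields $\lambda\ge0$ and, for each $j$, a real
linear combination $g_j$ of the functions $e_{j,h',\delta'}$, such that
\[
\sum_jg_j(h,\delta_j)<\lambda(\dis(x)-\eps)\qquad\text{for all }x\in X.
\]
In every cell of $j$ whose hierarchy occurs in $Z$, player $j$ is certain
that $\tau\in Z$, and gives expectation 0 to each $e_{j,h',\delta'}$, and
hence to $g_j$. For $(h,\delta)\in D$ with $h\in Z$, choose rational values
$f_j(h,\delta)>g_j(h,\delta)$ close enough to preserve the displayed
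inequalities. Give $f_j$ a sufficiently negative rational value on all other
valuations on $\Delta$. Then $f$ is an $\eps$-bet. The cells whose
hierarchies occur in $Z$ form a closed set, and $\bigwedge_jE_jf_j>0$ holds
at all states inside it. This contradicts (d), and proves the claim.

Let $m^Z$ be the distribution of $h$ under $\nu_Z$. By the claim,
$\nu_Z(h,\ \delta_j=\delta)=m^Z_j(h_j)q_j(h,\delta)$, and so
$m^Z(h)=m^Z_j(h_j)q_j(h)$, for all $h\in Z$. Since $Z$ is connected, $m^Z$
is positive throughout $Z$. The average of the measures $m^Z$ over the
blocks is therefore a prior on hierarchies. The argument for
(\ref{eq:coupling}) shows that
$\sum_{h\in Z}m^Z(h)a(h)\le\nu_Z(\dis=1)\le\eps$ for each $Z$. Thus
$\alpha(M)\le\eps$.
\end{proof}

So a finite structure falls into one of two cases. If it has no prior on
hierarchies, then no amount of ambiguity reconciles it with a strong common
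prior. If it has one, then $\alpha(M)$ is exactly the amount needed.

\begin{example}
In HK's counterexample (their Example~4.3), player 1 knows whether $p$
holds, while players 2 and 3 have no information and give $p$ probability
$2/3$ and $3/4$. Players 2 and 3 have one hierarchy each, so a prior on
hierarchies would have to equal both $q_2$ and $q_3$. But these give
different probabilities to player 1's hierarchies. If we delete player 1,
then $H$ is a singleton, and $\alpha(M)=1-(2/3+1/4)=1/12$. The same
disagreement about $p$ can now be explained by ambiguity of degree $1/12$,
and by no less.

The obstruction does not need a third player. Let the states be the pairs
$(x,y)\in\{0,1\}^2$, where $x$ and $y$ are the truth values of two
propositions. Player 1 observes $x$ and gives probability $1/2$ to $x=y$.
Player 2 observes $y$ and gives probability $2/3$ to $x=y$. The four states
have distinct tuples of hierarchies. A prior on hierarchies would be
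positive on all four, and would satisfy
$m(0,0)=2m(1,0)=2m(1,1)=4m(0,1)=4m(0,0)$. So there is none.
\end{example}

\section{Discussion}\label{sec:disc}

HK argued that ambiguity is a more disciplined explanation of disagreement
than heterogeneous priors. Our results identify the discipline. With a
strong common prior, the players must be consistent in what they believe
about each other's beliefs. Any further disagreement can be attributed to
language, and $\alpha(M)$ measures how much ambiguity this takes. By
Theorem~\ref{thm:rep}(d), in a finite structure the hypothesis of a strong
prior with ambiguity at most a rational $\eps$ can be tested: if it is
false, then a single bet, expressible in the players' language, refutes it.

Some questions remain. For infinite structures, Theorem~\ref{thm:rep}
concerns pointwise equivalence, and we have no characterization for HK's
coarser notion. We have also kept to HK's language, which has no knowledge
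operators. Such operators can describe states of probability zero, so the
construction used for Theorem~\ref{thm:main}(c) would no longer preserve
truth. It would be interesting to know how the three kinds of prior are
axiomatized in that richer language.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Aumann, R.~J. (1976). Agreeing to disagree. \emph{Annals of
Statistics} 4, 1236--1239.
\item Bonanno, G. and K. Nehring (1999). How to make sense of the common
prior assumption under incomplete information. \emph{International Journal
of Game Theory} 28, 409--434.
\item Crescenzi, M. (2022). Coordination through ambiguous language.
arXiv:2211.03426.
\item Fagin, R. and J.~Y. Halpern (1994). Reasoning about knowledge and
probability. \emph{Journal of the ACM} 41, 340--367.
\item Fagin, R., J.~Y. Halpern, and N. Megiddo (1990). A logic for reasoning
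about probabilities. \emph{Information and Computation} 87, 78--128.
\item Feinberg, Y. (2000). Characterizing common priors in the form of
posteriors. \emph{Journal of Economic Theory} 91, 127--179.
\item Halpern, J.~Y. (2002). Characterizing the common prior assumption.
\emph{Journal of Economic Theory} 106, 316--355.
\item Halpern, J.~Y. and W. Kets (2012). Ambiguous language and differences
in beliefs. In \emph{Proc.\ KR 2012}. arXiv:1203.0699.
\item Halpern, J.~Y. and W. Kets (2014a). A logic for reasoning about
ambiguity. \emph{Artificial Intelligence} 209, 1--10. arXiv:1401.2011.
\item Halpern, J.~Y. and W. Kets (2014b). Ambiguous language and consensus.
Working paper.
\item Halpern, J.~Y. and W. Kets (2015). Ambiguous language and common
priors. \emph{Games and Economic Behavior} 90, 171--180.
\item Halpern, J.~Y. and Y. Moses (1992). A guide to completeness and
complexity for modal logics of knowledge and belief. \emph{Artificial
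Intelligence} 54, 319--379.
\item Hellman, Z. and M. Pint\'er (2024). Three variations on money pump,
common prior, and trade. arXiv:2401.13132.
\item Hellman, Z. and M. Pint\'er (2025). Consistent beliefs without common
prior. arXiv:2501.09835 (version of February 2026).
\item Morris, S. (1994). Trade with heterogeneous prior beliefs and
asymmetric information. \emph{Econometrica} 62, 1327--1347.
\item Pratt, V.~R. (1979). Models of program logics. In \emph{Proc.\ 20th
IEEE Symposium on Foundations of Computer Science}, 115--122.
\item Samet, D. (1998). Common priors and separation of convex sets.
\emph{Games and Economic Behavior} 24, 172--174.
\item Thorisson, H. (2000). \emph{Coupling, Stationarity, and Regeneration}.
Springer.
\end{list}

\end{document}
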